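# StratFL: Near-Optimal Asynchronous Federated Learning for Every Poisson Client Population via Stratified Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated learning (AFL) is meant for open populations, in which a few clients report often and very many report rarely. We determine how many uploads are needed to reach an $\varepsilon$-stationary point for every finite or countably infinite population. The answer is exact up to logarithmic factors and a constant factor in $\varepsilon$.

In our model, a client of weight $r_i$ uploads at Poisson rate $r_i$ and is reset at Poisson rate $\rho\ge0$. Each upload is one stochastic gradient at the model the client last downloaded. The losses are $L$-smooth and may be non-convex, the initial gap is at most $\Delta$, and the gradient dissimilarity is at most $G$, where $8\varepsilon\le G\le\sqrt{L\Delta}$.

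The complexity is $S(\varepsilon)L\Delta/\varepsilon^2$, where $S$ is an explicit function of the total weight of the rare clients. The upper bound is attained by StratFL, a new method that knows the problem parameters. The lower bound holds for all randomized servers in sufficiently high dimension. For power-law populations $r_i\asymp i^{-\alpha}$ we obtain the exact exponents. With fixed positive noise and no resets, $\widetilde{\mathcal O}(\varepsilon^{-4})$ uploads suffice if and only if $\alpha\ge5/4$.

## 1 Introduction

Federated learning trains a shared model on data that stay with their owners. In cross-device systems the owners are numerous, and their availability varies by orders of magnitude. AFL lets each of them report at its own pace. The cost is that a report may describe a model the server abandoned long ago.

FedAsync (Xie et al., 2019) discounts such reports. MR.AsyncFL (Anonymous, n.d.) also remembers each client's previous report and corrects the global model by the difference between the new report and the old one. Its analysis makes three modeling choices. A client's participation probability equals its weight in the objective, very stale clients are reset, and the population grows with the training horizon.

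These choices raise a basic question. A correction requires that a client return, and in an open population many clients rarely do. Without resets, the mean staleness equals the number of clients, which may be infinite. How fast can any server learn from such a population, and how much do resets help?

We answer this question for smooth non-convex losses with bounded dissimilarity, under Poisson uploads and resets, with one gradient per upload. Our contributions are as follows:

- We give an explicit quantity $S(\varepsilon)$ that governs the minimax complexity for every weight sequence, reset rate and noise level.
- We propose StratFL, which attains this complexity up to logarithmic factors (Theorem 1). It divides clients by frequency and tracks each part with either plain averages or replacement differences.
- We prove a lower bound for all randomized servers that matches up to those logarithms and a constant rescaling of $\varepsilon$ (Theorem 2). It holds for each population separately.
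- We compute the exponents for power-law populations. Without resets, they change form at $\alpha=3/2$ for exact gradients and at $\alpha=5/4$ for noisy ones.

## 2 Related Work

### 2.1 Heterogeneity Correction via Client Memory

Averaging the latest client models was analyzed for convex problems by Mishchenko et al. (2018). MIFA (Gu et al., 2021), DuDe-ASGD (Wang et al., 2024) and Ringleader ASGD (Maranjyan & Richtárik, 2025) keep gradient tables for non-convex problems. Their bounds involve the number of clients $N$ or the largest delay.

Without staleness, SAGA and SCAFFOLD incur a factor $N^{2/3}$ (Reddi et al., 2016; Karimireddy et al., 2020). SPIDER (Fang et al., 2018) and nested variance reduction (Zhou et al., 2018) lower it to about $\sqrt N$ by evaluating a sampled component at two points. Stateless methods give guarantees that do not use the frequency of returns (Karimireddy et al., 2021; Koloskova et al., 2022).

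StratFL borrows nested anchors from Zhou et al., normalized steps from Fang et al., and inverse-probability weights from Horvitz & Thompson (1952). It discards late work, as do Tyurin & Richtárik (2023) and Maranjyan et al. (2024). Overall, the guarantees above treat either a fixed finite pool or a stream of unrelated clients. Ours covers the populations in between, including their staleness.

### 2.2 Limits of AFL via Lower Bounds

Tyurin & Richtárik (2023) and Tyurin (2024) establish optimal time complexities for zero-respecting methods with prescribed worker speeds. Glasgow & Wootters (2020) study convex finite sums with exponential work times.

Our hard instance uses the randomly rotated chains of Carmon et al. (2020) and Arjevani et al. (2023). The closest construction is that of Peng et al. (2026). They hide each direction of a chain in dense, client-specific perturbations and obtain the factor $\sqrt N$ for individually smooth finite sums. They also report concurrent work by Jin on bounded noise.

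Overall, these bounds do not describe a server that must wait for unequal clients to return. Our construction has two further features. Its perturbations renew themselves at many time scales while remaining bounded. In addition, only the rare clients can reveal the next step of the chain.

## 3 StratFL: Asynchronous Federated Learning with Stratified Replacement

### 3.1 Problem Setup

The clients form a finite or countable set, with weights $r_i>0$ that sum to one. The objective is

$$F(w)=\sum_i r_iF_i(w),\qquad w\in\mathbb R^d .$$

The parameters $L,\Delta,\sigma,G$ bound the smoothness, initial gap, noise and dissimilarity, as specified in Section 4. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

### 3.2 System Overview and Communication Protocol

1. **Initiation.** At time zero, every client downloads a model.
2. **Upload.** At the times of a Poisson process of rate $r_i$, client $i$ sends one stochastic gradient at the model it holds. It then downloads a model.
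3. **Reset.** At the times of a Poisson process of rate $\rho\ge0$, the client abandons its work and downloads a model.
4. **Server.** The server sees the times and identities of all events. It may send any point, chosen from its past observations and its own randomness. At time $T$ it outputs $\widehat w$.

A *job* is the interval between two consecutive downloads of a client. It is *completed* if it ends with an upload.

The successive uploaders are independent with law $(r_i)$, and $T$ is the expected number of uploads. The case $\rho=0$ has no staleness control. The case $\rho>0$ is a memoryless version of a staleness threshold $1/\rho$.

### 3.3 Client Contribution and Global Update

**The cost of a frequency scale.** For $0<x\le1$, define the tail mass

$$m(x)=\sum_{i:\,r_i\le x}r_i .$$

This is the weight of the clients that may well remain unseen after $1/x$ uploads. It is a threshold version of the missing mass of Good (1953). Writing $m=m(x)$, set

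$$n=\frac mx,\qquad \tau=\frac m{x+\rho},\qquad \nu=1+\frac{m\sigma}{\varepsilon},\qquad \omega=\frac{mG}{\varepsilon}. \tag{1}$$

These are the effective size, staleness, noise and heterogeneity of the tail. Define

$$s_{\rm avg}=\omega^2+\omega\sqrt\tau,\qquad s_{\rm rep}=\sqrt{n\nu}+(n\tau\nu)^{1/3},$$

$$s(x)=\nu^2+\nu\sqrt\tau+\min\{s_{\rm avg},s_{\rm rep}\},\qquad S(\varepsilon)=\sup_{x:\;m(x)G\ge\varepsilon}s(x). \tag{2}$$

The two terms in the minimum are the costs of averaging heterogeneity out and of cancelling it by differences. The supremum is finite because $m(x)\to0$ as $x\to0$.

**Strata.** Let $\Gamma=G/\varepsilon$, $S=S(\varepsilon)$ and $D=\lceil\log_2(8\Gamma^3S^2)\rceil$. For $x=1,\frac12,\dots,2^{1-D}$, the *dyadic stratum* of scale $x$ is $\{i:x/2<r_i\le x\}$. The *bottom stratum* has scale $x=2^{-D}$ and contains all remaining clients.

A stratum is *kept* if $m(x)\ge1/\Gamma$, and it is ignored otherwise. For a stratum $\mathcal C$, write $F_{\mathcal C}=\sum_{i\in\mathcal C}r_iF_i$ and evaluate (1) at its scale.

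**Averaging.** A *probe* at $z$ is a time interval during which every download in $\mathcal C$ receives $z$. Let $I_i$ indicate that client $i$ starts and completes a job within the probe. Let $g_i$ be its first such upload, and let $\pi_i=\mathbb P(I_i=1)$. The probe returns $\sum_{i\in\mathcal C}r_iI_ig_i/\pi_i$.

**Replacement differences.** A *comparison* has an anchor $z$ and $\kappa$ windows of length $h$. It begins with a preparation period of length $\kappa h$. The windows follow, possibly separated by pauses of deterministic length.

During the comparison, a client receives $z$ at every download until it completes one of these jobs. The server caches that upload as $g_{i0}$, and the client is then *ready*.

A point $y_j$ is chosen before window $j$, and ready clients receive it at their downloads in that window. Let $I_{ij}$ indicate that client $i$ completes such a job within the window, and let $g_{ij}$ be its first such upload. Window $j$ returns

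$$Z_j=\sum_{i\in\mathcal C}\frac{r_iI_{ij}}{\pi_{ij}}\,(g_{ij}-g_{i0}),\qquad \pi_{ij}=\mathbb P(I_{ij}=1\mid I_{i1},\dots,I_{i,j-1}). \tag{3}$$

These probabilities are determined by the rates and the timetable.

As in MR.AsyncFL, (3) weights a new-minus-old difference according to the client's participation history. Here a cached report has no influence on the iterates until it is matched by a second report. This prevents the iterates from adapting to the set of cached clients.

### 3.4 Algorithm Summary

**Algorithm 1** StratFL

**Require:** $\varepsilon,L,\Delta,\sigma,G,(r_i),\rho$.

Set $w_0=0$, $M=\lceil L\Delta/\varepsilon^2\rceil$ and $\beta=c_0/(D+1)$, where $c_0\le1$ is a small universal constant. For each kept stratum, set

$$s=s(x)/\beta^2,\qquad p=\lceil\beta/m\rceil,\qquad R=\lceil s/n\rceil .$$

Let $K$ be the largest power of two not exceeding $\max\{1,n/s\}$. Let $\kappa$ be the largest power of two not exceeding $\min\{\nu,K\}$.

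**For** $t=0,\dots,M-1$:

1. Visit in turn each kept stratum whose period $p$ divides $t$. Put $a=t/p$ and $z_a=w_t$. Compute its estimate $V_a$ by the first rule that applies:
   - **(a)** If $s_{\rm avg}\le s_{\rm rep}$, average $R$ probes at $z_a$ of length $s/(mR)$.
   - **(b)** If $K$ divides $a$, average $R$ probes at $z_a$ of length $8D/x$.
   - **(c)** If $\kappa$ divides $a$, let $k$ be the largest power of two dividing $a$. Run a comparison with anchor $z_{a-k}$ and one window of length $ks/m$ at $z_a$. Set $V_a=V_{a-k}+Z_1$.
   - **(d)** Otherwise, let $a'=\kappa\lfloor a/\kappa\rfloor$. Run the next window of the open comparison at $z_a$. Set $V_a=V_{a'}+Z_{a-a'}$.

   After (b) or (c), if $\kappa>1$, open a comparison with anchor $z_a$ and $\kappa$ windows of length $s/m$, and run its preparation.
2. Let $\widehat g_t$ be the sum of the latest estimates of the kept strata. Set $w_{t+1}=w_t-(\varepsilon/L)\,\widehat g_t/\|\widehat g_t\|$, using any unit vector if $\widehat g_t=0$.

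**Return** a uniformly chosen point among $w_0,\dots,w_{M-1}$.

Downloads not specified above receive $0$, and their uploads are discarded. The timetable is deterministic, so the server never waits for a particular client.

## 4 Convergence Analysis

We state the assumptions, three supporting lemmas and the two main theorems. The proofs are in the appendices.

**Assumption 1** (Objective Properties)**.** *Each $F_i$ is $L$-smooth, and $F(0)-\inf F\le\Delta$.*

**Assumption 2** (Stochastic Gradient)**.** *Each upload uses a fresh independent sample from the client's distribution. It is unbiased for $\nabla F_i$ at the downloaded point and has variance at most $\sigma^2$, where $\sigma\ge0$.*

**Assumption 3** (Bounded Dissimilarity)**.** *$\|\nabla F_i(w)-\nabla F(w)\|\le G$ for all $i$ and $w$.*

**Assumption 4** (Participation)**.** *The Poisson processes of Section 3.2 are independent of each other, of the samples and of the server's randomness.*

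**Assumption 5** (Accuracy Regime)**.** *$0<8\varepsilon\le G\le\sqrt{L\Delta}$.*

Fix $(r_i),\rho,L,\Delta,\sigma,G$. Let $T^*(\varepsilon)$ be the infimum of the times $T$ with the following property: in every dimension, some server achieves $\mathbb E\|\nabla F(\widehat w)\|\le\varepsilon$ on all instances satisfying Assumptions 1 to 4.

The first two lemmas bound the errors of the two estimators.

**Lemma 1** (Bound for Probes)**.** *Under Assumptions 1 to 4, let $s>0$, $R=\lceil s/n\rceil$ and $G_z=G+\|\nabla F(z)\|$. Given $z$, the average of $R$ probes estimates $\nabla F_{\mathcal C}(z)$ with mean squared error at most:*

1. *$Cm^2(1/s+\tau/s^2)(G_z^2+\sigma^2)$, if the probes have length $s/(mR)$ and $r_i+\rho\ge(x+\rho)/2$ on $\mathcal C$;*
2. *$Cm^2(e^{-2D}G_z^2+\sigma^2)/s$, if they have length $8D/x$ and $\mathcal C$ is dyadic.*

**Lemma 2** (Bound for Replacement Differences)**.** *Under Assumptions 1 to 4, run a comparison on a dyadic stratum with $h=s/m$ and $\kappa s\le n$. Suppose that $\|y_j-z\|\le b$ always. Suppose also that $y_j$ depends on the stratum's activity during the comparison only through $Z_1,\dots,Z_{j-1}$. Then*

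$$\mathbb E\big\|Z_j-\nabla F_{\mathcal C}(y_j)+\nabla F_{\mathcal C}(z)\big\|^2\le Cm^2(L^2b^2+\sigma^2)\Big(\frac n{\kappa s^2}+\frac{n\tau}{\kappa s^3}\Big).$$

Together they control the direction of the global update.

**Lemma 3** (Bound for the Global Estimate)**.** *Under Assumptions 1 to 5, Algorithm 1 satisfies, for every $t$,*

$$\mathbb E\|\widehat g_t-\nabla F(w_t)\|\le2\varepsilon+\tfrac14\,\mathbb E\|\nabla F(w_t)\| .$$

**Theorem 1** (Convergence)**.** *Under Assumptions 1 to 5, StratFL returns a point with $\mathbb E\|\nabla F(\widehat w)\|\le11\varepsilon$. Its running time, and hence $T^*(11\varepsilon)$, is at most*

$$C\,S(\varepsilon)\,\frac{L\Delta}{\varepsilon^2}\,\log^5\frac{G\,S(\varepsilon)}{\varepsilon}.$$

**Theorem 2** (Lower Bound)**.** *There is a universal $c>0$ such that, under Assumptions 1 to 5, for every population $(r_i)$ and all $\rho,\sigma\ge0$,*

$$T^*(c\varepsilon)\ge\frac1{10}\,S(\varepsilon)\,\frac{L\Delta}{\varepsilon^2}.$$

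The two theorems use accuracies that differ by a constant factor. This matters when $S$ jumps, which happens when a large set of rare clients becomes too heavy to ignore.

**Comparison to MR.AsyncFL and table-based methods.** The stated MR.AsyncFL rate corresponds to $\varepsilon^{-8}$ uploads, with $r_i\le2/N$, bounded staleness and $T=N^2$. For $N$ equally fast workers, the Ringleader ASGD bound corresponds to $(N+\sigma^2/\varepsilon^2)L\Delta/\varepsilon^2$ uploads.

Theorem 1 needs no bound on $N$ or on staleness, and Theorem 2 shows that it is essentially unimprovable for each population. The models are not identical, however. MR.AsyncFL assumes smoothness only of $F$, and both earlier results bound the squared gradient norm. Our upper bound also relies on the short jobs that memoryless participation produces.

## 5 Examples

### 5.1 Power-Law Populations

**Corollary 1.** *Let $r_i\asymp i^{-\alpha}$ for $i\ge1$, with $\alpha>1$. Under Assumptions 1 to 5, fix all other parameters and let $\varepsilon\to0$. Then $T^*(\varepsilon)=\widetilde\Theta(\varepsilon^{-2-\eta})$, where $\eta$ is given by the following table.*

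| | Resets ($\rho>0$) | No resets ($\rho=0$) |
|---|---|---|
| $\sigma=0$ | $\dfrac2{4\alpha-3}$ | $\dfrac1{2\alpha-2}$ if $\alpha\le\frac32$; $\ \dfrac4{6\alpha-5}$ if $\alpha\ge\frac32$ |
| $\sigma>0$ | $2$ | $\max\Big\{2,\dfrac1{2\alpha-2}\Big\}$ |

*Proof.* Here $m\asymp n^{1-\alpha}$ and $\omega\asymp n^{1-\alpha}/\varepsilon$. The supremum in (2) ranges over $1\lesssim n\lesssim\varepsilon^{-1/(\alpha-1)}$. With resets $\tau=\mathcal O(1)$, and without them $\tau=n$.

Let $\sigma=0$. With resets, $s(x)\asymp\min\{\omega^2,\sqrt n\}$, which is largest where the two terms meet. Without resets, $s(x)\asymp\min\{\omega\sqrt n,n^{2/3}\}$. This is largest at the upper endpoint if $\alpha\le3/2$, and where the two terms meet otherwise.

If $\sigma>0$, then $\nu\asymp\omega$ and $s(x)\asymp\omega^2+\omega\sqrt\tau$, which is largest at an endpoint. In every case $S(\varepsilon)\asymp\varepsilon^{-\eta}$, and Theorems 1 and 2 apply. □

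With exact gradients, resets therefore give a polynomial speedup for every power law. With fixed positive noise, they do so exactly when $\alpha<5/4$.

### 5.2 Finite Populations

For $N$ equal weights, the supremum in (2) is attained at $x=1/N$. With exact gradients and sufficiently small $\varepsilon$, it gives

$$S\asymp\sqrt N+(N\tau)^{1/3},\qquad \tau=(1/N+\rho)^{-1}.$$

Without resets, $S\ge\sqrt N$ at every accuracy allowed by Assumption 5. No guarantee can then be uniform over populations. With resets, every population satisfies $S\le C(U^2+U/\sqrt\rho)$, where $U=(G+\sigma)/\varepsilon$.

## 6 Conclusion

We determined the upload complexity of smooth non-convex AFL with bounded dissimilarity for every Poisson client population, up to logarithms and a constant rescaling of the accuracy. The tail mass of the population decides which clients can be ignored, which should be averaged, and which are worth correcting by replacement differences.

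The analysis uses one gradient per upload, memoryless resets, and known participation rates equal to the weights. Deterministic thresholds, several local steps and unknown rates remain open.

## References

Anonymous. MR.AsyncFL: Staleness-aware aggregation for asynchronous federated learning via model replacement. Manuscript under double-blind review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

C. Fang, C.J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

M. Glasgow and M. Wootters. Asynchronous distributed optimization with stochastic delays. *arXiv:2009.10717*, 2020.

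I.J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

X. Gu, K. Huang, J. Zhang, and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. *arXiv:2106.04159*, 2021.

D.G. Horvitz and D.J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.

S.P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

S.P. Karimireddy et al. Breaking the centralized barrier for cross-device federated learning. In *NeurIPS*, 2021.

A. Koloskova, S. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. In *NeurIPS*, 2022.

A. Maranjyan and P. Richtárik. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. *arXiv:2509.22860*, 2025.

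A. Maranjyan, O. Shaikh Omar, and P. Richtárik. MindFlayer SGD: Efficient parallel SGD in the presence of heterogeneous and random worker compute times. *arXiv preprint*, 2024.

K. Mishchenko, F. Iutzeler, and J. Malick. A distributed flexible delay-tolerant proximal gradient algorithm. *arXiv:1806.09429*, 2018.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. *arXiv:2609.00045*, 2026.

S. Reddi, S. Sra, B. Póczos, and A. Smola. Fast incremental method for smooth nonconvex optimization. In *IEEE CDC*, 2016.

A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *arXiv:2408.04929*, 2024.

A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. In *NeurIPS*, 2023.

X. Wang, Y. Sun, H.-T. Wai, and J. Zhang. Dual-delayed asynchronous SGD for arbitrarily heterogeneous data. *arXiv:2405.16966*, 2024.

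C. Xie, S. Koyejo, and I. Gupta. Asynchronous federated optimization. *arXiv:1903.03934*, 2019.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. In *NeurIPS*, 2018.

## A Proof of Lemma 1

Given $z$, the probes are independent and unbiased. The clients within a probe are also independent. One probe therefore has variance at most

$$\sum_{i\in\mathcal C}r_i^2\,\frac{(1-\pi_i)G_z^2+\sigma^2}{\pi_i}. \tag{4}$$

For a probe of length $h$, a download in its first half and an upload in its second half imply $I_i=1$. Hence

$$\pi_i\ge(1-e^{-(r_i+\rho)h/2})(1-e^{-r_ih/2}).$$

In part 1, $h\le1/x$, so $\pi_i\ge c\,r_ih\min\{1,(x+\rho)h\}$. If $R=1$, then $(x+\rho)h=s/\tau$. If $R>1$, then $xh\ge1/2$. The claim follows by dividing (4) by $R$ and using $Rh=s/m$ and $\sum_{\mathcal C}r_i\le m$.

In part 2, $1-\pi_i\le2e^{-2D}\le1/2$. The claim follows from (4) and $\sum_{\mathcal C}r_i^2/R\le mx/R\le m^2/s$. □

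## B Proof of Lemma 2

**Probabilities.** We first show that

$$\pi_{ij}\ge\pi_*:=c\,\kappa(xh)^2\min\{1,(x+\rho)h\}. \tag{5}$$

Note that $\kappa xh\le1$. Call client $i$ *exposed* if $I_{il}=1$ for some $l<j$.

An exposed client is ready. A download in the first half of window $j$ and an upload in the second half then suffice. This has probability at least $c\,xh\min\{1,(x+\rho)h\}$, which gives (5).

For an unexposed client, $\pi_{ij}$ is at least the unconditional probability that $j$ is its first successful window. With probability at least $e^{-1}$, it makes no upload in the earlier windows. We combine this event with one of two independent events.

- If $\kappa(x+\rho)h\ge1$, require a download in the first half and an upload in the second half of both the preparation and window $j$. This has probability at least $c\,\kappa xh\cdot xh\min\{1,(x+\rho)h\}$.
- Otherwise, require a download in the preparation and an upload in each half of window $j$. After the first of these uploads the client is ready and receives $y_j$. This has probability at least $c\,\kappa(x+\rho)h\,(xh)^2$.

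In both cases (5) follows.

**Error.** Draw independent samples $\xi_{i0},\xi_{i1},\dots$ in advance, and use them to define $g_{i0},g_{i1},\dots$ for every client. The indicators $I_{il}$ depend only on client $i$'s Poisson processes.

Let $\mathcal H$ consist of:

- the history before the comparison, and all randomness outside $\mathcal C$;
- the indicators $I_{il}$ and samples $\xi_{il}$ for $i\in\mathcal C$ and $1\le l<j$;
- the samples $\xi_{i0}$ of the exposed clients.

The point $y_j$ is $\mathcal H$-measurable. Each client's record is a function of its own randomness, so the clients remain independent given $\mathcal H$. Moreover, $I_{ij}$ has conditional mean $\pi_{ij}$ and is conditionally independent of the unrevealed samples. Therefore

$$\mathbb E[Z_j\mid\mathcal H]=\nabla F_{\mathcal C}(y_j)-\nabla F_{\mathcal C}(z)-\sum_{i\text{ exposed}}r_i\big(g_{i0}-\nabla F_i(z)\big).$$

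Exposure is independent of the samples, so the last sum has second moment at most $mx\sigma^2$. The expected conditional variance of $Z_j$ is at most

$$\sum_i\frac{r_i^2}{\pi_*}\,\mathbb E\|g_{ij}-g_{i0}\|^2\le\frac{3mx\,(L^2b^2+2\sigma^2)}{\pi_*}.$$

Substituting $mx=m^2/n$, $xh=s/n$ and $(x+\rho)h=s/\tau$ completes the proof. □

## C Proof of Lemma 3

**Preliminaries.** We use the implication

$$s_{\rm rep}\le s_{\rm avg}\quad\Longrightarrow\quad n\le4\omega^2s_{\rm rep}. \tag{6}$$

If $s_{\rm avg}\le2\omega^2$, it follows from $n\le s_{\rm rep}^2$. Otherwise $s_{\rm avg}\le2\omega\sqrt\tau$, and it follows from $n\tau\le s_{\rm rep}^3\le4\omega^2\tau s_{\rm rep}$. In particular, $K\le4\omega^2\le4\Gamma^2$ whenever rules (b) to (d) are used.

Suppose the bottom stratum is kept. Then $n\ge8\Gamma^2S^2$, so (6) forces rule (a). Also $\sqrt\tau\le S$ gives $x+\rho\ge1/(\Gamma S^2)\ge2x$. Thus $\rho\ge(x+\rho)/2$, and part 1 of Lemma 1 applies. Its condition holds automatically for dyadic strata.

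Fix a kept stratum and let $a=\lfloor t/p\rfloor$. Every step has length $\varepsilon/L$, so

$$mL\|w_t-z_a\|\le\beta\varepsilon,\qquad mL\|z_l-z_{l'}\|\le2|l-l'|\varepsilon. \tag{7}$$

By the first inequality, $\|\nabla F_{\mathcal C}(w_t)-\nabla F_{\mathcal C}(z_a)\|\le\beta\varepsilon$. Write $\mathcal E=\varepsilon+\mathbb E\|\nabla F(w_t)\|$.

**Rule (a).** Here $1/s+\tau/s^2\le2\beta^2/\max\{\nu,\omega\}^2$. By Lemma 1 and (7), the expected error is at most $C\beta(\varepsilon+m\,\mathbb E\|\nabla F(z_a)\|)\le C\beta\mathcal E$.

If rule (a) is not used, $V_a$ telescopes. It is the sum of one estimate from (b), at most $\log_2K\le D$ differences from (c), and at most one difference from (d).

**Rule (b).** By (7), the probed point satisfies $mG_z\le(\omega+2K)\varepsilon+\|\nabla F(w_t)\|$. Since $e^{-D}\le1/(8\Gamma^3)$ and $s\ge\nu^2/\beta^2$, Lemma 1 gives expected error at most $C\beta\mathcal E$.

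**Rule (c).** Here $\kappa<K$, so $k\ge\kappa>\nu/2$ and $ks\le n$. Lemma 2 bounds each mean squared error by

$$Ck^2\varepsilon^2\Big(\frac n{k^2s^2}+\frac{n\tau}{k^3s^3}\Big)\le C\beta^4\varepsilon^2 .$$

These terms together contribute at most $CD\beta^2\varepsilon\le C\beta\varepsilon$.

**Rule (d).** Here $\kappa s\le n$, $\kappa\le\nu$ and $1/\kappa\le2/\nu+2s/n$. Lemma 2 bounds the mean squared error by

$$C\varepsilon^2\Big(\frac{n\nu}{s^2}+\frac{n\tau\nu}{s^3}+\frac{\nu^2}s+\frac{\nu^2\tau}{s^2}\Big)\le C\beta^2\varepsilon^2 .$$

**Summation.** Each of the at most $D+1$ kept strata contributes at most $C\beta\mathcal E$. For small $c_0$, their total is at most $\mathcal E/8$. The ignored strata have total weight below $1/\Gamma$. They contribute at most $(G+\|\nabla F(w_t)\|)/\Gamma\le\varepsilon+\|\nabla F(w_t)\|/8$. □

## D Proof of Theorem 1

Smoothness gives

$$F(w_{t+1})\le F(w_t)-\frac\varepsilon L\Big(\|\nabla F(w_t)\|-2\|\widehat g_t-\nabla F(w_t)\|\Big)+\frac{\varepsilon^2}{2L}.$$

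Take expectations, apply Lemma 3 and telescope:

$$\frac1{2M}\sum_{t<M}\mathbb E\|\nabla F(w_t)\|\le\frac{L\Delta}{\varepsilon M}+\frac92\varepsilon\le\frac{11}2\varepsilon .$$

It remains to bound the time. Rule (a) takes time $s/m$ per estimate. For the other rules, consider a block of $K$ consecutive estimates.

- Rule (b) takes $8DRn/m\le CDKs/m$.
- Rule (c) takes $Ks/m$ for each value of $k$.
- Rule (d) and its preparations take at most $2Ks/m$.

A stratum computes at most $Mm/\beta+1$ estimates. Allowing for an incomplete last block, it uses time at most

$$CD\,\frac sm\Big(\frac{Mm}\beta+4\omega^2\Big)\le CD^4SM,$$

because $\omega^2/m\le\Gamma^2\le M$. Summing over the strata gives $CD^5SM$. □

## E Proof of Theorem 2

The hard objective is a chain of *keys*. Each key is found by first moving along a hidden *password* direction, which only rare clients can see. Their reports are blurred by noise and by client-specific *masks*, which change as the chain advances.

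### E.1 Parameters

Fix $x$ with $\omega\ge1$, and set

$$s_1=\max\{\nu^2,\nu\sqrt\tau\},\qquad s_2=\min\Big\{\max\{\omega^2,\omega\sqrt\tau\},\ \max\{\sqrt{n\nu},(n\tau\nu)^{1/3}\}\Big\}.$$

We choose a finite set $H\subset\{i:r_i\le x\}$ of weight $\mu\ge m/2$. We partition it into groups and choose coefficients $c_i$ such that $\sum_{i\in P}r_ic_i=0$ in each group $P$.

**Case I: $s_2\le4s_1$.** Put $s=s_1$. Take any such $H$, with singleton groups and $c_i=0$.

**Case II: $s_2>4s_1$.** Put $s=s_2$. Here $n\ge8$, because $\tau\le n<8$ would give $s_2\le4\nu$.

Among the classes $\{i:2^{-l-1}x<r_i\le2^{-l}x\}$, $l\ge0$, the singletons have total weight at most $2x\le m/4$. We can thus take $H$ to be a finite union of the other classes. Split each class into groups of size two or three. In each group, give $c_i=1$ to all members but one of smallest weight, and solve for the last coefficient. Then $1\le|c_i|\le4$.

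In both cases $s\ge s(x)/10$. Put

$$T=\frac{sL\Delta}{\varepsilon^2},\qquad h=\frac sm,\qquad J=\lceil C_*T/h\rceil,$$

where $C_*$ is a large universal constant. Assumption 5 gives $T/h=mL\Delta/\varepsilon^2\ge\omega^2\ge1$.

### E.2 The Hard Instance

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix a smooth nondecreasing $\chi\ge0$ with $\chi'=2$ on $[-1,1]$ and $\chi'=0$ outside $[-2,2]$. Let

$$\lambda(k)=k^{3/4}+\min\{k^{5/4}\nu^{-1/4},\,k^{3/4}\nu^{1/4}\}.$$

Then $1\le\lambda(1)\le2$ and $2^{3/4}\lambda(k)\le\lambda(2k)\le2^{5/4}\lambda(k)$. Splitting each sum at $\nu$ gives

$$\sum_{k=1,2,4,\dots}\frac{\lambda(k)}k\le C,\qquad\sum_{q=0}^\infty\frac1{\nu^2+\lambda(q)^2}\le\frac C\nu. \tag{8}$$

The *level* $k_j$ of an index $j\le J$ is the largest power of two dividing $j$. Put $\ell_j=4\varrho\lambda(k_j)$, where $\varrho\ge2$ is a universal constant chosen below. By (8), $\sum_j\ell_j\le C\varrho J$.

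A point $X\in\mathbb R^d$ has key coordinates $u_j$, password coordinates $v_j$, mask coordinates $y_{P,j}$ and finitely many noise coordinates. These coordinates span a subspace $E$, and the remaining ones are padding. Define

$$\Psi_j(t)=\int_0^t(z+1)\,\theta(z)\big(1-\theta(z/(2\ell_j))\big)\,dz,$$

$$f_0(X)=\tfrac12\|X\|^2-\sum_j\Psi_j(u_j),\qquad\Lambda(X)=1-\theta\big(\|\nabla f_0(X)\|/\varrho\big),$$

$$B(X)=\sum_j\Big[\prod_{l<j}\theta(u_l/\ell_l)\Big]\big(1-\theta(u_j/\varrho)\big)\big(\chi(v_j)+\theta(v_j)\chi(u_j)\big).$$

The masks of group $P$ are

$$A_P(X)=\sum_{j:\,\lambda(k_j)\le2\omega}\ell_j^2\sin(y_{P,j}/\ell_j)\,W_j(X),$$

$$W_j(X)=\big(1-\theta(8u_{j+2k_j}/\ell_j)\big)\prod_{l\le j,\ k_l=k_j}\theta(2u_l/\ell_j),$$

where $u_l=0$ for $l>J$. With the cutoff $\zeta(X)=1-\theta(\|X\|/R_0)$, client $i$ holds

$$f_i(X)=\tfrac12\|X\|^2-\zeta(X)\Big[\sum_j\Psi_j(u_j)+\frac{\mathbf 1_{i\in H}}\mu\big(\Lambda B+c_iA_{P(i)}\big)\Big],$$

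where $P(i)$ is its group. The masks cancel in the weighted average, so

$$f:=\sum_ir_if_i=\tfrac12\|X\|^2-\zeta\Big[\sum_j\Psi_j+\Lambda B\Big].$$

An upload from $H$ carries additive noise $\pm(\nu-1)/\mu$ on one noise coordinate. The sign and the coordinate are uniform and independent across uploads. All other uploads are exact.

**Lemma 4.** *For a universal $\varrho$ and a sufficiently large $R_0$, independent of the numbers of noise and padding coordinates:*

1. *each $f_i$ is $(C/\mu)$-smooth, and $\|\nabla f_i-\nabla f\|\le C\omega/\mu$;*
2. *$f(0)-\inf f\le CJ$;*
3. *$\|\nabla f(X)\|\ge\frac12$ whenever $u_J<\ell_J$ or $\|X\|\ge R_0/2$.*

*Proof.* We first bound the derivatives of a product of gates. Let $a_l:\mathbb R\to[0,1]$ satisfy $|a_l''|\le b^2$, so that $(a_l')^2\le2b^2(1-a_l)$. Put $z=\sum_l(1-a_l(t_l))$. The product of all but at most two factors is at most $e^{2-z}$. Hence $\prod_la_l(t_l)$ has gradient norm at most $e^{2-z}b\sqrt{2z}\le Cb$ and Hessian norm at most $b^2+2b^2ze^{2-z}\le Cb^2$.

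The summands of $B$ have disjoint supports: summand $j$ needs $u_j\le\varrho$, while later ones need $u_j\ge2\varrho$. Also, $\Psi_j''$ and $\Psi_j'''$ are universally bounded. Thus $\Lambda B$ and its first two derivatives are bounded by a constant $C_1$ that does not depend on $\varrho$. Fix

$$\varrho\ge\max\{2C_1+2,\ 4\|\theta'\|_\infty\|\chi\|_\infty\}.$$

In $A_P$, summands of one level have disjoint supports, and different levels use different coordinates. Summand $j$ has gradient norm at most $C\ell_j$ and Hessian norm at most $C$. Since $\lambda$ grows geometrically over the levels, $\|\nabla A_P\|\le C\omega$ and $\|\nabla^2A_P\|\le C$.

All bracketed functions are bounded and have bounded gradients. For large $R_0$, the terms involving derivatives of $\zeta$ therefore have norm at most one. This proves part 1. It also proves part 3 for $\|X\|\ge R_0/2$, where the quadratic term dominates.

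Part 2 follows from $f(0)\le0$ and $0\le\Psi_j(t)\le t^2/2+2\ell_j$.

Now suppose $\|X\|<R_0/2$, $u_J<\ell_J$ and $\|\nabla f(X)\|<\frac12$. Then $\|\nabla f_0(X)\|<\varrho/2$, so $\Lambda=1$ near $X$. Let $j$ be the first index with $u_j<\ell_j$.

- If $u_j\ge1$, then $\partial_{u_j}f_0=-1$. The only factor of $B$ that decreases in $u_j$ is $1-\theta(u_j/\varrho)$, so $\partial_{u_j}B\ge-\frac12$. Thus $\partial_{u_j}f\le-\frac12$.
- If $u_j<1$ and $v_j\le1$, then $\partial_{v_j}f\le v_j-\chi'(v_j)\le-1$.
- If $u_j<1$ and $v_j>1$, then $\partial_{u_j}f\le u_j-\chi'(u_j)\le-1$.

Each case is a contradiction. □

**Structure of an upload.** The vector $\nabla\zeta$ is a multiple of $X$. The vector $\nabla\Lambda$ is a multiple of $X$ plus a vector supported on the keys with $u_j>\frac12$. Collecting these multiples, we write each upload as $\alpha X-e/\mu$, where $\alpha$ is a scalar and $e\in E$ includes the noise.

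If $\|X\|\ge R_0$, then $e$ consists only of noise. In general, differentiation gives three properties.

- **(P1)** The $u_j$ entry of $e$ vanishes unless $u_j>\frac12$, or all of the following hold: $v_j>\frac12$, $\Lambda\ne0$, and $u_l>\ell_l/2$ for all $l<j$.
- **(P2)** The $v_j$ entry has magnitude at most $C\zeta$. It vanishes unless $i\in H$ and $u_l>\ell_l/2$ for all $l<j$.
- **(P3)** The $y_{P,j}$ entry is $\zeta c_i\ell_j\cos(y_{P,j}/\ell_j)W_j$ if $i\in P$ and $\lambda(k_j)\le2\omega$. Otherwise it is zero.

### E.3 Random Rotation

Give the server the losses $f_i(Q^\top\cdot)$, with correspondingly rotated noise, where $Q$ is a uniformly random orthogonal matrix. A *query* is the point of a job completed by time $T$, or the final output, expressed in the coordinates $X$. It is made when the job starts, or at time $T$ for the output. The number $N_q$ of queries is one plus a Poisson variable of mean $T$.

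Take enough noise coordinates that, with probability at least $0.9$, no two uploads use the same one.

**Lemma 5.** *For sufficiently large $d$, the following holds with probability at least $0.9$. For every query with $\|X\|\le R_0$, its projection $\Pi_EX$ onto $E$ lies within $\frac14$ of the span of the vectors $e$ received by the time it is made.*

*Proof.* Condition on the Poisson processes, the noise draws and the server's randomness. Reveal the queries and uploads in time order, in both coordinate systems. Let $V$ be the span of those revealed so far, in the coordinates $X$.

If an orthogonal matrix $O$ fixes $V$ pointwise, then $QO$ produces the same history. By invariance of the uniform measure, the normalized component of the next query orthogonal to $V$, when nonzero, is conditionally uniform on the unit sphere of $V^\perp$.

These normalized components $o_1,o_2,\dots$ are orthonormal, and

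$$\mathbb E\sum_l\|\Pi_Eo_l\|^2\le\frac{N_q\dim E}{d-2N_q}.$$

For large $d$, the sum is at most $(8R_0)^{-2}$ with overall probability at least $0.9$.

By induction, each query equals $o+e'$, where $o$ is in the span of the $o_l$ and $e'$ is in the span of the received vectors $e$. On the event above, $\|\Pi_Eo\|\le\|o\|/(8R_0)$. The vectors $o$ and $X$ have the same component outside $E$, so $\|o\|\le2\|X\|$. Hence $\|\Pi_EX-e'\|\le\frac14$. □

### E.4 Stages

Call a job *quick* if it belongs to a client in $H$ and is completed within time $h$.

Consider a quick job that starts at time $t$. Let $t'$ be the latest start among the other jobs of its group that are completed by time $t+h$, with $t'=0$ if there is none. Its *gap* is $q=\lfloor(t-t')_+/h\rfloor$ in Case II and $q=0$ in Case I. Its *charge* is

$$\frac1{\nu^2+\min\{\lambda(q),\omega\}^2}.$$

Divide time into stages $[t_j,t_{j+1})$, starting from $t_1=0$. A stage ends after time $h$, or earlier if the total charge of the quick jobs started and completed in it reaches a small universal constant $c_*\le\frac18$. The stages depend only on the Poisson processes. A job belongs to the stage in which it starts.

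**Lemma 6.** *The expected number of stages that begin by time $T$ is at most $CT/h$.*

*Proof.* The number is at most $2+T/h+\mathcal Q/c_*$, where $\mathcal Q$ is the total charge of the quick jobs starting in $(0,T]$.

Mark each download of client $i$ by the type of that client's next event. The marks are independent of each other and of the download times. The positive start times of its completed jobs therefore form a Poisson process of rate $r_i$. Such a job is quick with probability

$$1-e^{-(r_i+\rho)h}\le\phi:=\min\{1,s/\tau\}.$$

In Case I, $s\phi\le\nu^2$. Hence $\mathbb E\mathcal Q\le Tm\phi/\nu^2\le T/h$.

In Case II, $s\phi\le\omega^2$ and $s^2\phi\le n\nu$. Put $\Phi(t)=1/(\nu^2+\lambda(\lfloor t/h\rfloor)^2)$, so that $\int_0^\infty\Phi\le Ch/\nu$ by (8). A charge is at most $\omega^{-2}+\Phi((t-t')_+)$. We bound three contributions in expectation.

- The terms $\omega^{-2}$ contribute at most $Tm\phi/\omega^2\le T/h$.
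- Jobs with $t'=0$ contribute at most $m\phi\int_0^\infty\Phi\le C\omega^2\le CT/h$.
- Each remaining term comes from two completed jobs of one group, of which the later is quick. Indeed, if $t'>t$, then the other job is itself quick and $\Phi(0)=\Phi(t'-t)$. Each pair is counted at most twice, and a group has total rate at most $3x$. Integrating the Poisson intensities over pairs gives at most
$$2(T+h)\,m\phi\cdot3x\int_0^\infty\Phi\le\frac{CTm\phi s}{n\nu}\le\frac{CT}h .$$

This proves the lemma. □

### E.5 At Most One Key per Stage

**Lemma 7.** *Suppose the noise coordinates are distinct and the event of Lemma 5 holds. Every query of stage $j\le J$ with $\|X\|\le R_0$ satisfies:*

1. *$u_l\le\frac14$ for all $l\ge j$;*
2. *$v_j\le\frac12$ or $\Lambda(X)=0$.*

*Proof.* We use induction over the queries in time order. By (P1) to (P3), the two conclusions imply the following support property.

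> The vector $e$ of a stage-$j$ job vanishes on keys and masks of index at least $j$, and on passwords of index greater than $j$.

This property also holds for jobs with $\|X\|>R_0$. For a new query of stage $j$, conclusion 1 now follows from Lemma 5.

For conclusion 2, consider the received jobs whose vector $e$ has a nonzero $v_j$ entry. They are quick jobs of stage $j$, and their total charge is below $c_*$. We show that each has *private* coordinates, on which every other received vector vanishes. Its noise coordinate is one, with an entry of magnitude $\nu-1$.

Suppose its gap satisfies $q\ge2$. Let $k$ be the largest power of two with $2k\le q$ and $\lambda(k)\le2\omega$. Then $\lambda(k)\ge\min\{\lambda(q),\omega\}/6$.

The present time is less than $t_j+h$, and every stage lasts at most $h$. By the definition of the gap, $j-q\ge1$, and every other received job of the same group $P$ belongs to a stage at most $j-q$.

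Let $l$ be the index of level $k$ in $[j-2k,j-1]$. By the support property, $y_{P,l}$ is private. Lemma 5 also gives $|y_{P,l}|\le\frac14$ at this job's query. At that query, (P2) and conclusion 1 give $W_l=1$. By (P3), the entry on $y_{P,l}$ has magnitude at least $c\,\zeta\min\{\lambda(q),\omega\}$.

If instead $q\le1$, a charge below $\frac18$ forces $\nu>2$. The noise entry is then at least $\nu/2$.

Enumerate these jobs by $\iota$. Let $a_\iota$ be the $v_j$ entry and $b_\iota$ the norm of the private entries. In both cases, $a_\iota^2/b_\iota^2$ is at most $C$ times the charge. Therefore $\sum_\iota a_\iota^2/b_\iota^2\le Cc_*$.

Suppose now that $\Lambda(X)\ne0$ at the new query. Outside the keys, $X$ agrees with $\nabla f_0(X)$, so that part of $X$ has norm at most $\varrho$. Let $\alpha_\iota$ be the coefficients of the jobs above in the approximation from Lemma 5. The private coordinates give $\sum_\iota\alpha_\iota^2b_\iota^2\le(\varrho+\frac14)^2$. By the Cauchy–Schwarz inequality,

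$$v_j\le\tfrac14+\sum_\iota\alpha_\iota a_\iota\le\tfrac14+(\varrho+\tfrac14)\sqrt{Cc_*}\le\tfrac12$$

for a sufficiently small universal $c_*$. □

### E.6 Conclusion of the Proof

By Lemma 6 and Markov's inequality, for large $C_*$ at most $J$ stages begin by time $T$, with probability at least $0.9$. Lemmas 4, 5 and 7 then show that the output satisfies $\|\nabla f\|\ge\frac12$ with probability at least $0.7$. For every server, some fixed $Q$ therefore gives $\mathbb E\|\nabla f\|>\frac14$.

Finally, rescale:

$$F_i(w)=\frac{a^2}b\,f_i\Big(\frac ba\,Q^\top w\Big),\qquad b=c'\mu L,\qquad a=c''\varepsilon .$$

For a small universal $c'$, each $F_i$ is $L$-smooth. Since $\mu\ge m/2$, a small universal $c''$ then ensures the remaining assumptions:

- the initial gap is at most $Ca^2J/b\le\Delta$;
- the dissimilarity is at most $Ca\omega/\mu\le G$;
- the noise has norm at most $a(\nu-1)/\mu\le\sigma$.

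The output satisfies $\mathbb E\|\nabla F(\widehat w)\|>a/4$. Hence

$$T^*(c''\varepsilon/4)\ge T\ge\frac{s(x)}{10}\,\frac{L\Delta}{\varepsilon^2}.$$

Taking the supremum over $x$ with $m(x)G\ge\varepsilon$ proves the theorem. □
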